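# Bilinear Knapsack Facets for Chance-Constrained Bin Packing: Characterization and Strength

Claude

*Autonomous unpublished manuscript*

We study the bilinear formulation of the chance-constrained bin packing (CBP) problem with $n$ items and finitely many scenarios. Wang, Li and Mehrotra showed that lifted cover and clique inequalities give facets of one bilinear knapsack constraint in this formulation. We characterize all facets of such a constraint, with or without a cardinality bound, in terms of facets of deterministic knapsack sets. For identical bins, two spare bins and scenario probabilities at most the risk level, we determine when the resulting inequalities give facets of the full (CBP) polytope.

We then consider all bilinear constraints of one bin together, without the probability constraint. We prove that the single-scenario facets describe their convex hull up to a factor $\ln n+O((\ln n)^{2/3})$ in the scenario variables, for any number of scenarios. The worst-case factor for the earlier cover, clique and projection inequalities is $\Theta(n)$. The leading term $\ln n$ is best possible, even if all mixing inequalities and all valid inequalities with $n^{o(1)}$ scenario variables are added.

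*Key words:* chance-constrained stochastic programming, bin packing, bilinear integer program, facets, knapsack cover inequalities

## 1. Introduction

In (CBP), items of random size are assigned to bins, and each bin must respect its capacity with a prescribed probability. In operating room planning, the items are surgeries and the constraint limits the risk of overtime. Under a finite distribution, a binary variable for each bin and scenario switches the corresponding capacity constraint on or off.

The main results of Wang et al. (2021) identify some facets of one such constraint. They leave open what the other facets are, which remain facets of the whole problem, and how much is lost by treating the scenarios one at a time. This paper addresses these three questions. Sections 1.1 and 1.2 review the related work.

### 1.1. Literature Review on Chance-Constrained Packing

Song et al. (2014) developed lifted probabilistic cover inequalities for a single chance constraint. Luedtke (2014) applied mixing inequalities, which couple several scenarios, to general chance-constrained programs. Relaxations that convexify each scenario separately arise from the Lagrangian duals of Ahmed et al. (2017).

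Wang et al. (2021, Theorems 1, 3 and 5) lifted cover and clique facets of the knapsack polytope to facets of the binary bilinear knapsack set. They also gave valid inequalities with strengthened coefficients, and projection inequalities from a linearization. Wang et al. (2022) added a bound $\rho$ on the number of items in a bin and obtained facets from covers of at most $\rho+1$ items. They also derived lifted covers that use the probability constraint.

### 1.2. Literature Review on Disjunctive and Covering Relaxations

A bilinear knapsack constraint is a disjunction of two polytopes. Qu and Lee (2024) showed that optimal big-M lifting takes facets of the individual polytopes to facets of a disjunction, and that it can miss other facets. Hijazi et al. (2012) and Bonami et al. (2015) described the convex hull of a monotone on/off constraint over a box by restricting the constraint to every subset of the variables. Vielma (2019) derived such descriptions from the Cayley embedding, whose face structure we use in Theorem 1. Without a cardinality bound, the completeness of our list of inequalities follows from these works. Theorem 1 identifies the irredundant inequalities and extends the description to a cardinality bound.

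Our upper bound uses the knapsack cover inequalities of Carr et al. (2000). As in that paper and in Kolliopoulos and Young (2005), we apply them after fixing the variables with large fractional values. Shi et al. (2019) studied a related multi-cover problem that minimizes the cost per satisfied constraint. We also borrow the unbiasedness identity of priority sampling from Duffield et al. (2007), in the adaptive form of Ting (2022).

### 1.3. Contributions of this Paper

- We characterize all facets of the binary bilinear knapsack set, for every cardinality bound (Theorem 1). The facets cited in Section 1.1 are special cases, and there can be exponentially many others.
- Under Assumption 1 below, we give a necessary and sufficient condition for a single-bin packing inequality to define a facet of the full (CBP) polytope (Theorem 2). Every minimal cover that satisfies the chance constraint lifts to such a facet.
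- We prove that the single-scenario facets describe all bilinear constraints of a bin within a factor $(1+o(1))\ln n$ in the scenario variables (Theorem 3). At a given point, it suffices to check one explicit inequality per scenario. This is our main result.
- We show that the same factor is $\Theta(n)$ in the worst case for the cover, clique and projection inequalities of Wang et al. (2021). We also show that mixing inequalities and inequalities with $n^{o(1)}$ scenario variables cannot improve the leading term $\ln n$ (Theorem 4).

### 1.4. Organization

Section 2 states the model. Section 3 characterizes the facets, and Section 4 determines their strength. Section 5 concludes. Appendix A contains two deferred proofs.

## 2. Model Formulation

Let $\mathcal I=\{1,\dots,n\}$ with $n\ge2$ be the items, and let $\mathcal J$ be a set of bins of capacity $t$. The $N$ scenarios $\omega\in\Omega$ have probabilities $p_\omega$, and the item sizes satisfy $0\le\xi_i^\omega<t$. The bilinear formulation of (CBP) has binary variables subject to

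$$y_{ij}\le x_j,\qquad \sum_{l\in\mathcal J}y_{il}=1,\qquad i\in\mathcal I,\ j\in\mathcal J,\tag{1a}$$

$$z_j^\omega\sum_{i\in\mathcal I}\xi_i^\omega y_{ij}\le t z_j^\omega,\qquad j\in\mathcal J,\ \omega\in\Omega,\tag{1b}$$

$$\sum_{\omega\in\Omega}p_\omega z_j^\omega\ge1-\varepsilon,\qquad j\in\mathcal J.\tag{1c}$$

Let $\mathcal P$ be the convex hull of the solutions. Wang et al. (2021) replace $t$ in (1b) by the largest attainable load not exceeding $t$, which gives the same solutions.

We identify sets with their incidence vectors and write $a(S)=\sum_{i\in S}a_i$. A set $S$ *fits* $\omega$ if $\xi^\omega(S)\le t$, and is a *cover* of $\omega$ otherwise. It is *admissible* if the scenarios that it fits have total probability at least $1-\varepsilon$. Let $\mathcal A$ be the family of admissible sets.

Let $\mathcal D$ be a family that contains the singletons and is closed under taking subsets. For $T\subseteq\Omega$, define

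$$\mathcal G(\mathcal D,T)=\{(y,z)\in\mathcal D\times\{0,1\}^T:\ y\text{ fits }\omega\text{ whenever }z_\omega=1\}.$$

This set is down-closed and contains the unit vectors. Its convex hull is therefore full-dimensional and down-closed in the nonnegative orthant. Every facet other than a nonnegativity bound has nonnegative coefficients.

## 3. Facets from the Bilinear Formulation

### 3.1. Facets of a Single Binary Bilinear Knapsack

Fix $\omega\in\Omega$ and an integer $1\le\rho\le n$. Let $\mathcal F^\rho=\mathcal G(\{Y:|Y|\le\rho\},\{\omega\})$, and let $\mathcal Q$ consist of the sets of at most $\rho$ items that fit $\omega$.

For a nonzero $a\in\mathbb R^n_+$, sort its entries as $a_{[1]}\ge\dots\ge a_{[n]}$ and put $a_{[n+1]}=0$. Let

$$M(a)=a_{[1]}+\dots+a_{[\rho]},\qquad b(a)=\max_{y\in\mathcal Q}a^\top y.$$

Define a linear map $\Pi_a$ on $\mathbb R^n$ by three cases.

1. If $a_{[\rho]}=0$, it deletes the coordinates with $a_i=0$.
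2. If $a_{[\rho]}>a_{[\rho+1]}$, it is the identity.
3. If $a_{[\rho]}=a_{[\rho+1]}>0$, it replaces the coordinates in $E=\{i:a_i=a_{[\rho]}\}$ by their sum.

In each case $a^\top y=\bar a^\top\Pi_a y$ for a unique vector $\bar a$. The set $\Pi_a\mathcal Q$ is again a knapsack set. In the third case it has one integer variable, whose load at the value $s$ is the sum of the $s$ smallest sizes in $E$.

**Theorem 1.** *The facets of $\operatorname{conv}(\mathcal F^\rho)$ are given by $y_i\ge0$, $z\ge0$, $z\le1$, and the inequalities*

$$a^\top y+(M(a)-b(a))(z-1)\le b(a)\tag{2}$$

*for exactly those nonzero $a\ge0$ for which $\bar a^\top w\le b(a)$ is facet-defining for $\operatorname{conv}(\Pi_a\mathcal Q)$.*

*Proof.* The bounds are facets because $\mathcal F^\rho$ and $\mathcal Q$ contain the origin and the unit vectors. Any other facet has the form $a^\top y+\gamma z\le\beta$ with $a\ge0$ and $a\ne0$. It has tight points with $z=0$ and with $z=1$, so $\beta=M(a)$ and $\gamma=M(a)-b(a)$. Thus it has the form (2), which is valid for every $a\ge0$.

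Let $\Phi_0$ and $\Phi_1$ be the maximizers of $a^\top y$ over $\{Y:|Y|\le\rho\}$ and over $\mathcal Q$. Let $L_0$ and $L_1$ be the linear spaces parallel to their affine hulls. The tight set $(\Phi_0\times\{0\})\cup(\Phi_1\times\{1\})$ has dimension $1+\dim(L_0+L_1)$.

We claim that $L_0=\ker\Pi_a$. In the first case, every member of $\Phi_0$ contains the support of $a$, and any one further item can be added to this support. In the second case, $\Phi_0$ is a single point. In the third case, $\Phi_0$ consists of the set $\{i:a_i>a_{[\rho]}\}$ together with any $s$ items of $E$, for a fixed $s$ with $0<s<|E|$. Then $L_0$ consists of the vectors supported on $E$ with sum zero. This proves the claim.

If $\Pi_a$ has rank $k$, then $\dim(L_0+L_1)=n-k+\dim\Pi_aL_1$. Hence (2) is facet-defining if and only if $\Pi_a\Phi_1$ has dimension $k-1$. This is the stated condition, because $\Pi_a\Phi_1$ is the set of maximizers of $\bar a$ over the $k$-dimensional set $\Pi_a\mathcal Q$. □

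For example, suppose that the largest set that fits has $s$ items and $s<\rho<n$. Then $y(\mathcal I)+(\rho-s)(z-1)\le s$ is a facet, whether or not $y(\mathcal I)\le s$ is a facet of $\operatorname{conv}(\mathcal Q)$.

The set studied by Wang et al. (2021) is $\mathcal F^n$. For $\rho=n$ only the first two cases occur, and in both $\Pi_a$ is the restriction to the support of $a$. Let $\mathcal Q_S$ denote the subsets of $S$ that fit $\omega$.

**Corollary 1.** *Apart from the variable bounds, the facets of $\operatorname{conv}(\mathcal F^n)$ are exactly*

$$\sum_{i\in S}a_iy_i+(a(S)-b)(z-1)\le b,\tag{3}$$

*where $S$ is a cover and $\sum_{i\in S}a_iy_i\le b$ is a facet of $\operatorname{conv}(\mathcal Q_S)$ with all $a_i>0$.* □

Thus every minimal cover $C$ gives the facet $y(C)+z\le|C|$, and its lifting may be stopped at any stage. Cliques need not be maximal either. If all items have size $3$ and $t=5$, there are $2^n-n-1$ facets of the form (3). Only one of them is obtained by lifting a facet of $\operatorname{conv}(\mathcal Q)$.

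### 3.2. Facets of the (CBP) Polytope

We now restore all constraints in (1).

**Assumption 1.** *The items can be partitioned into at most $|\mathcal J|-2$ admissible sets, and $p_\omega\le\varepsilon$ for all $\omega\in\Omega$.*

**Theorem 2.** *Suppose that Assumption 1 holds. Let $j\in\mathcal J$, $a\in\mathbb R^n_+\setminus\{0\}$, $b\in\mathbb R$, $T\subseteq\Omega$, and $\gamma_\omega>0$ for $\omega\in T$. The inequality*

$$a^\top y_j+\sum_{\omega\in T}\gamma_\omega(z_j^\omega-1)\le b\,x_j\tag{4}$$

*is facet-defining for $\mathcal P$ if and only if*

$$a^\top y+\sum_{\omega\in T}\gamma_\omega(z_\omega-1)\le b\tag{5}$$

*is facet-defining for $\operatorname{conv}(\mathcal G(\mathcal A,T))$. Every facet-defining inequality of $\mathcal P$ in the variables of bin $j$ alone, with nonnegative coefficients on $y_j$ and $z_j$ and a nonzero coefficient on $y_j$, has the form (4).*

*Proof.* Let $\mathcal B$ be the set of binary vectors $(x_j,y_j,z_j)$ that satisfy $y_{ij}\le x_j$, (1b) and (1c). By Assumption 1, each of them extends to a solution of (1). The set $\mathcal B$ contains $o=(0,0,\mathbf 1)$ and the points $(0,0,\mathbf 1-e_\omega)$, $(1,0,\mathbf 1)$ and $(1,e_i,\mathbf 1)$. It is therefore full-dimensional.

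Let an affine function vanish on all solutions in which bin $j$ is in state $o$. Take an item $i$ and distinct bins $l,l'\ne j$. The bins are identical, so there is such a solution with $i$ in bin $l$ and with bin $l'$ in state $(1,0,\mathbf 1)$. It remains feasible if we close $l'$, or set one $z_{l'}^\omega$ to zero, or move $i$ to $l'$. Hence the coefficients of $x_{l'}$ and $z_{l'}^\omega$ vanish, and those of $y_{il}$ and $y_{il'}$ agree.

The function is thus a combination of the $n$ assignment equations plus a function of bin $j$ alone. Consequently, if $o\in\mathcal B'\subseteq\mathcal B$, the solutions whose $j$th bin lies in $\mathcal B'$ have codimension $n+\operatorname{codim}\mathcal B'$. Since (4) is tight at $o$, it is facet-defining for $\mathcal P$ if and only if it is facet-defining for $\operatorname{conv}(\mathcal B)$.

Inequality (4) always holds when $x_j=0$. For $y\in\mathcal A$, the left side of (5) is largest exactly when $z_\omega=1$ for all $\omega\in T$ that $y$ fits. Such a point extends to a point of $\mathcal B$ with $x_j=1$. So (4) is valid if and only if (5) is valid. In that case, the tight points of (4) with $x_j=1$ project onto the tight set $\Phi$ of (5).

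The tight set of (4) contains $o$ and $(0,0,\mathbf 1-e_\omega)$ for every $\omega\notin T$. Deleting the coordinates $z_j^\omega$ with $\omega\notin T$ therefore preserves its codimension. What remains is $(\{1\}\times\Phi)\cup\{(0,0,\mathbf 1)\}$, which has the same codimension as $\Phi$. This proves the equivalence.

Finally, let $a^\top y_j+\gamma^\top z_j\le bx_j+c$ be facet-defining, with $a,\gamma\ge0$ and some $a_i>0$. The states $(1,0,\mathbf 1)$ and $(1,e_i,\mathbf 1)$ cannot both be tight, so the facet is not the face $x_j=1$. It therefore has a tight point with $x_j=0$, which gives $c\le\gamma(\Omega)$. Validity at $o$ gives $c\ge\gamma(\Omega)$. □

**Corollary 2.** *Suppose that Assumption 1 holds. Inequality (3), written for bin $j$, is never facet-defining for $\mathcal P$. With right side $bx_j$, it is facet-defining if and only if $S$ is admissible and each $i\notin S$ satisfies one of the following conditions.*

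1. *The set $S\cup\{i\}$ is admissible.*
2. *For some $Y\subseteq S$ with $a(Y)=b$, the set $Y\cup\{i\}$ is admissible and fits $\omega$.*

*Proof.* Since $b>0$, inequality (3) does not have the form (4), which proves the first claim. For the second, consider (3) on $\mathcal G(\mathcal A,\{\omega\})$. If $S$ is not admissible, every tight point has $z=1$. If both conditions fail for $i$, every tight point has $y_i=0$. In either case (3) is not a facet.

Otherwise all subsets of $S$ are admissible, and Corollary 1 applied to the item set $S$ gives $|S|+1$ affinely independent tight points. Each $i\notin S$ supplies one more, supported on $S\cup\{i\}$ with $y_i=1$. Theorem 2 completes the proof. □

**Corollary 3.** *Suppose that Assumption 1 holds, and let $C$ be an admissible minimal cover of $\omega$. In $\mathcal G(\mathcal A,\Omega)$, sequentially lift $y(C)+z_\omega\le|C|$ over all remaining items and any chosen set of other scenarios. Written in the form (4), the result is facet-defining for $\mathcal P$. It can be computed in polynomial time when $|C|$ is fixed.*

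*Proof.* By Corollary 1, the starting inequality is a facet on its own coordinates. In a down-closed binary set containing the unit vectors, giving each further variable its largest valid coefficient preserves the facet property (Nemhauser and Trotter 1974). Projecting out the scenario variables with coefficient zero preserves it as well, so Theorem 2 applies.

All coefficients are nonnegative integers. A feasible point thus contains at most $|C|$ items with positive coefficients, and each lifting problem is solved by enumerating at most $(n+1)^{|C|}$ item sets. □

## 4. Strength of the Single-Scenario Facets

Let $\mathcal G=\mathcal G(2^{\mathcal I},\Omega)$ be the set defined by all bilinear constraints of one bin. For a relaxation $\mathcal R\subseteq[0,1]^{n+N}$ of $\mathcal G$, define

$$\operatorname{gap}(\mathcal R)=\inf\{\lambda\ge1:(y,z/\lambda)\in\operatorname{conv}(\mathcal G)\text{ for all }(y,z)\in\mathcal R\}.$$

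For $r\ge1$, let $\mathcal R_r$ be defined by all valid inequalities for $\mathcal G$ that involve at most $r$ scenario variables. Corollary 1, applied to each scenario, describes $\mathcal R_1$.

Throughout this section, $u_i=1-y_i$. We use the following restatement of membership in the convex hull.

**Lemma 1.** *Let $T\subseteq\Omega$. A point $(y,z)$ of the unit cube lies in $\operatorname{conv}(\mathcal G(2^{\mathcal I},T))$ if and only if there is a random set $U\subseteq\mathcal I$ with $\mathbb P\{i\in U\}\le u_i$ for all $i$ and $\mathbb P\{\mathcal I\setminus U\text{ fits }\omega\}\ge z_\omega$ for all $\omega\in T$.*

*Proof.* A convex combination of feasible points defines such a distribution on the omitted items. Conversely, such a distribution gives a point of the convex hull that dominates $(y,z)$, and the convex hull is down-closed. □

A point of $\mathcal R_1$ may use a different random set for each scenario. Our task is to construct one random set that serves all scenarios.

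### 4.1. A Logarithmic Upper Bound

For a cover $S$ of $\omega$, let $\Delta=\xi^\omega(S)-t$. The knapsack cover inequality

$$\sum_{i\in S}\min\{1,\xi_i^\omega/\Delta\}\,u_i\ge z_\omega\tag{6}$$

is valid for $\mathcal G$, since $z_\omega=1$ requires omitting items of $S$ with total size at least $\Delta$. It therefore holds on $\mathcal R_1$.

A fixed sampling rate need not meet a covering requirement with useful probability. The next lemma shows that little is lost after integrating over the rate.

**Lemma 2.** *Consider finitely many $c_i\in[0,1]$ and $v_i\in(0,\delta]$. Let $\mu=\sum_ic_iv_i$ and $K\ge\delta$. For $\sigma>0$, let $X(\sigma)=\sum_ic_iB_i$, where the $B_i$ are independent Bernoulli variables with means $\min\{1,v_i/\sigma\}$. Then*

$$\int_0^K\mathbb P\{X(\sigma)\ge1\}\,d\sigma\ \ge\ \mu-\delta-\frac{\mu^2}{2K}.$$

*Proof.* See Appendix A.1. □

**Theorem 3.** *Let $0<\delta<1/3$ and*

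$$\lambda=\frac{\ln n+1/(2\delta^2)}{1-3\delta}.$$

*For $(y,z)\in[0,1]^{n+N}$, put $S_\omega=\{i:u_i<\delta z_\omega\}$. Suppose that (6) holds for $S=S_\omega$ whenever $S_\omega$ is a cover of $\omega$. Then $(y,z/\lambda)\in\operatorname{conv}(\mathcal G)$. In particular, uniformly in the sizes and in the number of scenarios,*

$$\operatorname{gap}(\mathcal R_1)\le\ln n+O\big((\ln n)^{2/3}\big).$$

*Proof.* Let $\kappa=1/(2\delta^2)$, $K=\kappa\delta=1/(2\delta)$ and $\Lambda=\kappa+\ln n$. Draw $s$ uniformly from $(0,\Lambda)$. Given $s$, place the items in $U$ independently, with probabilities

$$\pi_i(s)=\begin{cases}1,& s\le\kappa u_i,\\ u_i/s,&\kappa u_i<s\le n\kappa u_i,\\ 0,& s>n\kappa u_i.\end{cases}$$

Integrating over $s$ gives $\mathbb P\{i\in U\}\le(\kappa u_i+u_i\ln n)/\Lambda=u_i$.

Fix $\omega$ with $z_\omega>0$, and write $S=S_\omega$. Consider the values $s=\sigma z_\omega$ with $0<\sigma<K$, which lie in $(0,\Lambda)$ because $K\le\kappa$. Every $i\notin S$ has $\kappa u_i\ge Kz_\omega>s$ and hence belongs to $U$. If $S$ fits $\omega$, then $\mathcal I\setminus U$ fits $\omega$ with probability at least $Kz_\omega/\Lambda\ge z_\omega/\lambda$.

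Suppose now that $S$ is a cover. Let $c_i=\min\{1,\xi_i^\omega/\Delta\}$ and $S'=\{i\in S:u_i\ge\delta z_\omega/n\}$. The items of $S\setminus S'$ contribute at most $\delta z_\omega$ to (6), so

$$\sum_{i\in S'}c_i\,u_i/z_\omega\ge1-\delta.$$

Scale the numbers $u_i/z_\omega$, $i\in S'$, down by a common factor to numbers $v_i$ with $\sum_{i\in S'}c_iv_i=1-\delta$. Then $0<v_i\le\delta$.

For $i\in S'$ we have $s<\kappa\delta z_\omega\le n\kappa u_i$. It follows that $\pi_i(s)\ge\min\{1,u_i/s\}\ge\min\{1,v_i/\sigma\}$. Given $s$, the variable $c(U\cap S')$ therefore stochastically dominates $X(\sigma)$ in Lemma 2.

If $c(U\cap S')\ge1$, then $\xi^\omega(U\cap S)\ge\Delta$, and so $\mathcal I\setminus U=S\setminus U$ fits $\omega$. Lemma 2 now gives

$$\mathbb P\{\mathcal I\setminus U\text{ fits }\omega\}\ge\frac{z_\omega}{\Lambda}\int_0^K\mathbb P\{X(\sigma)\ge1\}\,d\sigma\ge\frac{z_\omega}{\Lambda}\Big(1-2\delta-\frac1{2K}\Big)=\frac{z_\omega}{\lambda}.$$

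The distribution of $U$ does not depend on $\omega$, so Lemma 1 proves the first claim. For the second, take $\delta=(\ln n)^{-1/3}$ with $n$ large. □

Theorem 3 is also a separation procedure. In $O(nN)$ arithmetic operations, it either finds a violated inequality (6) or certifies that $(y,z/\lambda)\in\operatorname{conv}(\mathcal G)$.

It has the following consequence for $\mathcal P$. Consider a facet (4) in which the support of $a$ is admissible, as in Corollary 2, but with any number of scenario variables. Then (5) is valid for $\mathcal G$, because the items outside the support can be dropped. Every point that passes the test in Theorem 3 thus satisfies (5) with $z$ replaced by $z/\lambda$.

### 4.2. Lower Bounds

Let $\mathcal R_0$ be the subset of the unit cube defined by the following constraints for each scenario $\omega$.

- The inequalities $a^\top y+(a(\mathcal I)-b)(z_\omega-1)\le b$, for all facets $a^\top y\le b$ with $a\ge0$ of the knapsack polytope of $\omega$ on the full item set.
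- The inequalities $y(C)+z_\omega\le|C|$, for all minimal covers $C$.
- The existence of numbers $w_i$ with $\max\{0,y_i+z_\omega-1\}\le w_i\le\min\{y_i,z_\omega\}$ and $\sum_i\xi_i^\omega w_i\le t_\omega z_\omega$, where $t_\omega$ is the largest attainable load not exceeding $t$.

These constraints imply the cover, clique and projection inequalities in Proposition 5 and Theorems 1, 3, 5 and 7 of Wang et al. (2021).

We also compare with mixing inequalities. For $a\in\mathbb R^n$, take scenarios $\omega_1,\dots,\omega_l$, and let $\beta_k$ be the maximum of $a^\top y$ over the sets that fit $\omega_k$. Order the scenarios so that $\beta_1\le\dots\le\beta_l$, and let $\beta_{l+1}$ be the maximum over all sets. The mixing inequality (Luedtke 2014) for $\mathcal G$ is

$$a^\top y+\sum_{k=1}^l(\beta_{k+1}-\beta_k)z_{\omega_k}\le\beta_{l+1}.\tag{7}$$

Let $\mathcal M$ be the set defined by (7) for all $a$ and all sequences of any length.

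**Theorem 4.**

*(a) Every instance has $\operatorname{gap}(\mathcal R_0)\le n$. For every even $n\ge6$, some instance with one scenario has $\operatorname{gap}(\mathcal R_0)\ge(n-2)/6$.*

*(b) For every $n\ge2$, some instance has $\operatorname{gap}(\mathcal R_1)\ge\sum_{d=1}^{n-1}1/d>\ln n$.*

*(c) If $r=n^{o(1)}$, there are instances with at most $n^2$ scenarios and $\operatorname{gap}(\mathcal R_r\cap\mathcal M)\ge(1-o(1))\ln n$.*

*Proof.* (a) Let $(y,z)\in\mathcal R_0$. Draw $s$ uniformly from $(0,1)$ and put $U=\{i:u_i\ge s\}$. If $s\le z_\omega/n$, a minimal cover $C\subseteq\mathcal I\setminus U$ would have $u(C)<z_\omega$, which is excluded. So $\mathcal I\setminus U$ fits $\omega$ with probability at least $z_\omega/n$, and Lemma 1 gives the upper bound.

For the lower bound, write $n=2d+2$ and let $t=d^2+d$, which is an attainable load. Take $2d$ items of size $1$, one item of size $d^2$, and one item $H$ of size $t-1/2$. Put $z=1/n$, $u_H=1$, and $u_i=z/d$ for all other items. We check the three types of constraints.

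A knapsack facet $a^\top y\le b$ with $a\ge0$ has a tight point containing $H$. Since $H$ fits only by itself, $a_H=b$. Also $a_i\le b$ for all $i$. Hence $a^\top u\ge b\ge(a(\mathcal I)-b)z$, which is the lifted inequality.

A minimal cover either contains $H$ or has $d+2$ items, so $u(C)\ge z$ in both cases. Finally, the choice $w_i=\max\{0,z-u_i\}$ gives $\sum_i\xi_iw_i=(d^2+d-2)z\le tz$.

The point therefore lies in $\mathcal R_0$. For $S=\mathcal I\setminus\{H\}$ we have $\Delta=d$, and the left side of (6) equals $3z/d$. Thus $(y,z/\lambda)\in\operatorname{conv}(\mathcal G)$ requires $\lambda\ge d/3$.

(b) For $d=1,\dots,n-1$, let every item have size $t/(n-d+1/2)$ in scenario $d$. Then $\mathcal I\setminus U$ fits scenario $d$ exactly when $|U|\ge d$, so $\sum_dz_d\le\sum_iu_i$ is valid for $\mathcal G$.

Take $u_i=1/n$ and $z_d=1/d$. For scenario $d$, omit a uniformly random set of $d$ items with probability $1/d$, and omit nothing otherwise. By Lemma 1, the point lies in $\mathcal R_1$. The valid inequality then forces $\lambda\ge\sum_d1/d$.

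(c) See Appendix A.2. □

The lower bounds also arise in the presence of the probability constraint. Add scenarios of total probability $1-\varepsilon$ in which all items fit together, and set their variables to one. The points above then satisfy (1c). The whole item set is now admissible, so the strengthening in Theorems 2, 4 and 6 of Wang et al. (2021) cannot reduce the coefficient of any original scenario variable.

## 5. Concluding Remarks

We characterized the facets of a binary bilinear knapsack constraint and, under Assumption 1, determined when they give facets of the (CBP) polytope. For all bilinear constraints of a bin, these facets reduce the worst-case gap from $\Theta(n)$ to $(1+o(1))\ln n$. Inequalities with $n^{o(1)}$ scenario variables and mixing inequalities do not improve the leading term.

The last result measures the strength of inequalities. The scaled point $(y,z/\lambda)$ need not satisfy (1c), so Theorem 3 gives no approximation guarantee for the number of bins. Its explicit bound is useful only for large $n$, and we have not tested the inequalities computationally. Whether the worst-case gap of $\mathcal R_1$ is $\ln n+O(1)$ remains open.

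## References

Ahmed, S., Luedtke, J., Song, Y., Xie, W., 2017. Nonanticipative duality, relaxations, and formulations for chance-constrained stochastic programs. Mathematical Programming 162, 51–81.

Bonami, P., Lodi, A., Tramontani, A., Wiese, S., 2015. On mathematical programming with indicator constraints. Mathematical Programming 151, 191–223.

Carr, R. D., Fleischer, L. K., Leung, V. J., Phillips, C. A., 2000. Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings of SODA, pp. 106–115.

Duffield, N., Lund, C., Thorup, M., 2007. Priority sampling for estimation of arbitrary subset sums. Journal of the ACM 54 (6), Article 32.

Hijazi, H., Bonami, P., Cornuéjols, G., Ouorou, A., 2012. Mixed-integer nonlinear programs featuring "on/off" constraints. Computational Optimization and Applications 52, 537–558.

Kolliopoulos, S. G., Young, N. E., 2005. Approximation algorithms for covering/packing integer programs. Journal of Computer and System Sciences 71, 495–505.

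Luedtke, J., 2014. A branch-and-cut decomposition algorithm for solving chance-constrained mathematical programs with finite support. Mathematical Programming 146, 219–244.

Nemhauser, G. L., Trotter, L. E., 1974. Properties of vertex packing and independence system polyhedra. Mathematical Programming 6, 48–61.

Qu, Y., Lee, J., 2024. On disjunction convex hulls by lifting. arXiv:2407.15244.

Schwartz, J. T., 1980. Fast probabilistic algorithms for verification of polynomial identities. Journal of the ACM 27, 701–717.

Shi, Y., Ran, Y., Zhang, Z., Willson, J., Tong, G., Du, D.-Z., 2019. Approximation algorithm for the partial set multi-cover problem. Journal of Global Optimization 75. arXiv:1811.08185.

Song, Y., Luedtke, J. R., Küçükyavuz, S., 2014. Chance-constrained binary packing problems. INFORMS Journal on Computing 26, 735–747.

Ting, D., 2022. Adaptive threshold sampling. In: Proceedings of SIGMOD. arXiv:1708.04970.

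Vielma, J. P., 2019. Small and strong formulations for unions of convex sets from the Cayley embedding. Mathematical Programming 177, 21–53.

Wang, S., Li, J., Mehrotra, S., 2021. Chance-constrained multiple bin packing problem with an application to operating room planning. INFORMS Journal on Computing 33, 1661–1677.

Wang, S., Li, J., Mehrotra, S., 2022. A solution approach to distributionally robust joint-chance-constrained assignment problems. INFORMS Journal on Optimization 4, 125–147.

## Appendix A: Proofs

### A.1. Proof of Lemma 2

Let the $W_i$ be independent and uniform on $(0,1)$, and put $\varphi_i=v_i/W_i$. For $\sigma\ge0$ we have $\mathbb P\{\varphi_i>\sigma\}=v_i/\max\{v_i,\sigma\}$. We may therefore take

$$X(\sigma)=\sum_ic_i\mathbf 1\{\varphi_i>\sigma\}.$$

This step function is nonincreasing and right-continuous. Let

$$\tau=\min\big\{K,\ \inf\{\sigma\ge0:X(\sigma)<1\}\big\}.$$

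The integral in the lemma equals $\mathbb E\tau$.

Define $\tau_i$ in the same way, with $\varphi_i$ replaced by $+\infty$. Then $\tau_i\ge\tau$, and $\tau_i$ is independent of $\varphi_i$. If $\varphi_i>\tau$, the replacement does not change $X$ on $[0,\tau]$, so $\tau_i=\tau$. The events $\{\varphi_i>\tau\}$ and $\{\varphi_i>\tau_i\}$ thus coincide, and $\tau=\tau_i$ on them. Conditioning on $\tau_i$ yields the priority sampling identity

$$\mathbb E\big[\max\{v_i,\tau\}\,\mathbf 1\{\varphi_i>\tau\}\big]=v_i.$$

Multiply by $c_i$, sum over $i$, and use $v_i\le\delta$. This gives $\mu\le\mathbb E[\max\{\delta,\tau\}X(\tau)]$.

If $\tau<K$, then $X(\tau)<1$, and the integrand is at most $\delta+\tau$. If $\tau=K$, it is at most $\tau+K(X(K)-1)^+$. Hence

$$\mu\le\delta+\mathbb E\tau+K\,\mathbb E(X(K)-1)^+.\tag{8}$$

For numbers $\alpha_i\in[0,1]$, we have $\sum_i\alpha_i-1\le\sum_{i<l}\alpha_i\alpha_l$. Indeed, the difference of the two sides is multilinear, and equals $(k-1)(k-2)/2\ge0$ at a binary vector with $k$ ones. Apply this with $\alpha_i=c_i\mathbf 1\{\varphi_i>K\}$. By independence,

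$$\mathbb E(X(K)-1)^+\le\sum_{i<l}\frac{c_iv_i\,c_lv_l}{K^2}\le\frac{\mu^2}{2K^2}.$$

Substituting in (8) proves the lemma. □

### A.2. Proof of Theorem 4(c)

**The instance.** Let $n$ be large and $h=\lceil\ln n\rceil$. Increasing $r$ only shrinks $\mathcal R_r$, so assume $r\ge4h^2$. Choose a prime $q$ with $4rh\le q\le8rh$. Let $k$ be the largest integer with $q^{k+1}\le n$, and put $m=q^k$. Since $q=n^{o(1)}$ and $m>n/q^2$, we have $\ln m=(1-o(1))\ln n$.

Identify $qm$ of the items with $\mathbb F_q^k\times\mathbb F_q$, and give the others size zero in every scenario. Among the $m$ diagonal quadratic forms on $\mathbb F_q^k$, choose distinct forms $g_d$ for $1\le d\le m/2$.

For each such $d$ and each affine function $\ell:\mathbb F_q^k\to\mathbb F_q$, create a scenario $(d,\ell)$. In it, the $m$ items on the graph $A_{d,\ell}$ of $g_d+\ell$ have size $t/(m-d+1/2)$, and all other items have size zero. Then $\mathcal I\setminus U$ fits $(d,\ell)$ exactly when $|U\cap A_{d,\ell}|\ge d$. There are at most $qm^2/2\le n^2$ scenarios.

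Let $m'=(1-1/(2h))m$, and put $u_i=h/m'\le1$ for all $i$. Let $\zeta_d$ be the largest number of the form $(1+1/h)^{-e}$, with $e$ a nonnegative integer, that does not exceed $h/d$. Put $z_{d,\ell}=\zeta_d$.

**Membership in $\mathcal R_r$.** A nonzero polynomial of degree at most two on $\mathbb F_q^k$ has at most $2m/q$ zeros (Schwartz 1980). Two distinct graphs therefore share at most $2m/q$ items. Given at most $r$ scenarios, each has at least $m(1-2r/q)\ge m'\ge d$ items on its graph that lie on none of the other chosen graphs.

For each chosen scenario $(d,\ell)$, omit with probability $\zeta_d$ a uniformly random set of $d$ of these items. Each item is omitted with probability at most $\zeta_dd/m'\le h/m'$. By Lemma 1, $(y,z)$ satisfies every valid inequality whose scenario variables are among those chosen. Hence $(y,z)\in\mathcal R_r$.

**Membership in $\mathcal M$.** Since $h/d\ge1/n$ and $\ln(1+1/h)\ge1/(2h)$, the vector $z$ takes at most $2h^2+2\le r$ distinct values. Suppose that two consecutive scenarios in (7) satisfy $z_{\omega_{i+1}}\le z_{\omega_i}$. Deleting $\omega_{i+1}$ from the sequence transfers its coefficient to $z_{\omega_i}$ and does not decrease the left side.

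After repeated deletions the values of $z$ along the sequence are strictly increasing, so at most $r$ scenarios remain. The resulting inequality holds on $\mathcal R_r$. Hence $(y,z)\in\mathcal M$.

**The gap.** Fix a set $U$, and let $\nu=|U\cap(\mathbb F_q^k\times\mathbb F_q)|/q$. For a uniformly random $\ell$, the values of $g_d+\ell$ at distinct points are uniform and pairwise independent. So $|U\cap A_{d,\ell}|$ has mean $\nu$ and variance at most $\nu$. Chebyshev's inequality and comparison with an integral give

$$\sum_d\mathbb P_\ell\{|U\cap A_{d,\ell}|\ge d\}\le\nu+\sqrt\nu+\int_{\nu+\sqrt\nu}^\infty\frac{\nu\,ds}{(s-\nu)^2}=\nu+2\sqrt\nu$$

when $\nu>0$. When $\nu=0$, the left side is zero and the final bound also holds.

Suppose that $(y,z/\lambda)\in\operatorname{conv}(\mathcal G)$, and take expectations over the random set $U$ of Lemma 1. We have $\mathbb E\nu\le hm/m'=(1+o(1))h$. Jensen's inequality then gives

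$$\frac1\lambda\sum_d\zeta_d\le(1+o(1))h.$$

On the other hand,

$$\sum_d\zeta_d\ge\frac1{1+1/h}\sum_{h\le d\le m/2}\frac hd\ge\frac{h}{1+1/h}\ln\frac m{2h}=(1-o(1))\,h\ln n.$$

Therefore $\lambda\ge(1-o(1))\ln n$. □
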